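# Integrals of Conditional Quantiles over Supports and Boundaries: Minimax Rates and Multiscale Local Polynomial Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An average of a conditional quantile function over the support of a $d$-dimensional covariate, over a slice of this support, or along a frontier is an integral against a measure of some dimension $0<m\le d$. We study the minimax estimation of such integrals when the measure is known. The quantile function is $s$-Hölder in the covariate and $t$-Hölder in the quantile level, with $t>1$ and a derivative in the level bounded away from zero. The covariate density is bounded above and below on a compact support satisfying the interior ball condition of Fan and Guerre. When this density is known, the minimax risk has the exact order

$$
n^{-\frac{s}{2s+d-m}}+n^{-\frac{(4t-2)s}{(4t-1)s+t(2d-m)}}+\left(\frac{\log n}{n}\right)^{\frac{ts}{2s+d}}\frac{1}{\log^t n}.
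$$

The first term is the rate for a conditional mean. The other two come from the nonlinearity of quantiles, and each of the three can dominate. When the density is unknown and only its bounds are given, the minimax exponent is the smallest of these three exponents and $s/d$. The upper bounds are attained, without trimming, by a polynomial in local polynomial estimators computed at several bandwidths.

*Keywords*: Conditional quantile; Minimax rate; Bahadur remainder; Marginal integration; Regression discontinuity design; Average derivative.

# 1 Introduction

Nonparametric quantile estimators are often averaged before they are reported. Treatment effects are averaged along the frontier of a regression discontinuity design, covariates are integrated out to obtain a partial effect, and derivatives are averaged to obtain an index coefficient. For a conditional mean, the gain from averaging is well understood. Integrating an $s$-smooth regression function over an $m$-dimensional set improves the rate from $n^{-s/(2s+d)}$ to $n^{-s/(2s+d-m)}$. See Chen and Gao (2026) for the minimax theory on submanifolds, and Cattaneo, Titiunik, and Yu (2025) for discontinuity designs.

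For a conditional quantile, the usual approach is to average a Bahadur representation. This is done by Chaudhuri, Doksum, and Samarov (1997), by Kong, Linton, and Xia (2010) and, for series estimators, by Belloni et al. (2019). Building on Guerre and Sabbah (2012), Fan and Guerre (2016) obtain a representation with a remainder of order $(\log n/(nh^d))^{3/4}$ over the whole of a possibly very irregular support. This removes the need for trimming. However, the remainder bound does not improve with averaging. For marginal integration at the bandwidth $n^{-1/(2s+d-m)}$, their condition for a negligible remainder is $s>3m/2$.

Finer tools exist. Mammen, Van Keilegom, and Yu (2019) expand the moments of the remainder in a testing problem. Escanciano and Gazzei (2026) debias functionals of conditional distributions, and Zhang, Liu, and Zhang (2026) give higher-order estimators for unconditional quantile treatment effects. To our knowledge, this literature does not determine how accurately an integral of a conditional quantile can be estimated. In particular, it does not say how much of the nonlinear remainder is due to the estimator and how much to the problem.

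Our first contribution is the exact order of the minimax risk, logarithms included, when the covariate density is known and bounded above and below. It holds for all $s>0$ and $0<m\le d$, on every support allowed by Fan and Guerre (2016). The answer depends on the smoothness $t>1$ of the quantile function in the quantile level, where $t=2$ corresponds to a Lipschitz conditional density. When $t=2$, the rate of the conditional mean is attainable if and only if $s\ge m-d/2$. As $t$ decreases to one, the minimax exponent tends to the pointwise exponent $s/(2s+d)$, so that the gain from averaging disappears. When $t>2$ a third regime can occur, in which the difficulty is to estimate the quantile and the conditional density jointly.

Our second contribution is the minimax exponent when the covariate density is unknown and subject only to upper and lower bounds. For $t\ge2$, the rate of the conditional mean is then attainable if $s>m/2$ and is not if $s<m/2$.

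The proofs borrow several ideas from the theory of nonlinear functionals. That a $t$-smooth functional can cost the $t$th power of the nonparametric rate is familiar from Nemirovski (2000) and Koltchinskii and Zhilova (2021). Moment matching and polynomial approximation of logarithmic degree are due to Lepski, Nemirovski, and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao, and Mukherjee (2020). Truncated multiresolution products appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Lower bounds based on random signs appear in Birgé and Massart (1995) and Robins et al. (2009). Three features of our problem need further work. The nonlinear map is itself unknown, since it is the inverse of the conditional distribution function. This distribution function can be much less smooth in the covariate than the quantile function. Finally, our bound on the logarithmic factor uses multiresolution products whose number of factors grows with $n$.

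Section 2 presents the problem and some examples. Section 3 gives the assumptions and the minimax rates, and Section 4 constructs the estimator. Section 5 concludes. All proofs are in Section 6.

The following notation is used. The largest integer strictly smaller than $s$ is $\lfloor s\rfloor$. The Hölder norm $\|g\|_s$ is the maximum of the supremum norms of the derivatives of $g$ of order $0,\dots,\lfloor s\rfloor$ and of the $(s-\lfloor s\rfloor)$-Hölder constants of those of order $\lfloor s\rfloor$. The closed ball with center $x$ and radius $h$ is $\mathcal V(x,h)$, and $\mathbb I(\cdot)$ is the indicator function. Positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or on the distribution in the model. Inequalities are understood for $n$ large enough, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$.

# 2 Quantile Integrals and Motivating Examples

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, where $Y$ is real and $X$ has support $\mathcal X\subset\mathbb R^d$. Let $F(y|x)$ and $Q(u|x)$ be the conditional distribution and quantile functions. Fix a level $\alpha\in(0,1)$ and a known finite signed measure $\nu$ on $\mathcal X$. The parameter of interest is

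$$
\theta=\int q(x)\,\nu(dx),\qquad q(x)=Q(\alpha|x).
$$

What matters about $\nu$ is its dimension $m$, defined in Assumption N below. The first three examples are versions, with known weights, of examples in Fan and Guerre (2016).

**Example 1: Regression discontinuity design.** Two independent samples of size $n$ come from a treated and a control region with a common frontier. The conditional quantile treatment effect, averaged along the frontier, is a difference of two parameters $\theta$. A smooth frontier with $d\ge2$ has $m=d-1$. Fractal frontiers give other values of $m$.

**Example 2: Marginal integration.** Let $\mathcal X=[0,1]^d$ and $x=(x_1,x_2)$, where $x_1$ has dimension $d_1<d$. The partial mean $\int q(x_1,x_2)\,dx_2$ at a given $x_1$ has $m=d-d_1$. We do not assume that $q$ is additive.

**Example 3: Untrimmed average derivative.** Let $\mathcal X$ have a $C^1$ boundary with outer normal $\mathbf n$, let $d\ge2$ and $s>1$, and let $w$ be a continuously differentiable weight. Then

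$$
\int_{\mathcal X}\frac{\partial q}{\partial x_1}\,w\,dx=\int_{\partial\mathcal X}q\,w\,\mathbf n_1\,d\sigma-\int_{\mathcal X}q\,\frac{\partial w}{\partial x_1}\,dx .
$$

If $w\mathbf n_1>0$ at some boundary point, then $m=d-1$.

**Example 4: Average over the support.** The parameter $\int_{\mathcal X}q(x)\,dx$ has $m=d$.

# 3 The Minimax Risk of Quantile Integrals

## 3.1 Main assumptions

Fix an interval $I=[\alpha-2\delta_0,\alpha+2\delta_0]\subset(0,1)$ with $\delta_0>0$, and constants $s>0$, $t>1$ and $L\ge2$.

**Assumption X** *(Covariate). (i) $\mathcal X$ is compact. There are $\kappa_0,\kappa_1\in(0,1]$ such that $\mathcal X\cap\mathcal V(x,h)$ contains a ball of radius $\kappa_1h$ whenever $x\in\mathcal X$ and $0<h\le\kappa_0$. (ii) The density $f$ of $X$ belongs to the set $\mathcal F$ of densities on $\mathcal X$ with $\underline f\le f\le\overline f$, where $0<\underline f<1/\mathrm{Vol}(\mathcal X)<\overline f<\infty$.*

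**Assumption S** *(Smoothness). On $I\times\mathcal X$, the quantile function coincides with a member of the class $\mathcal Q$ of functions on $I\times\mathbb R^d$ such that, for all $u$ and $x$,*

$$
\|Q(u|\cdot)\|_s\le L,\qquad \|Q(\cdot|x)\|_t\le L,\qquad \partial_uQ(u|x)\ge1/L .
$$

**Assumption N** *(Dimension of $\nu=\nu^+-\nu^-$). There is an $m\in(0,d]$ such that: (i) $|\nu|(\mathcal V(x,h))\le Ch^m$ for all $x$ and $h$; (ii) for all small $h$, there are at least $ch^{-m}$ disjoint balls $\mathcal V(x_\ell,h)$, with $x_\ell\in\mathcal X$, satisfying*

$$
\nu^+(\mathcal V(x_\ell,h/4))-\nu^-(\mathcal V(x_\ell,h))\ge ch^m .
$$

Assumption X-(i) is the support condition of Fan and Guerre (2016). It allows for holes, disconnected supports and fractal boundaries. No smoothness of $f$ is required.

Since $\partial_uQ$ is the reciprocal of the conditional density at the quantile, Assumption S makes this density $(t-1)$-Hölder in $y$ near $q(x)$. Quantile levels outside $I$ are unrestricted, and no moment of $Y$ is needed. The assumption covers location models $Y=q(X)+\varepsilon$ in which $q$ is much smoother than the distribution of $\varepsilon$.

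Assumption N holds for any nonzero positive measure with $\nu(\mathcal V(x,h))\asymp h^m$ for $x$ in its support and small $h$. The signed form also covers Example 3. Part (i) is the only part used for the upper bounds.

## 3.2 Known covariate density

Let $\mathcal R_n(f)=\inf_{\widehat\theta}\sup\mathbb E|\widehat\theta-\theta|$. The infimum is over all estimators, and the supremum is over the distributions with covariate density $f$ which satisfy Assumption S. Define

$$
e_1=\frac{s}{2s+d-m},\qquad e_2=\frac{(4t-2)s}{(4t-1)s+t(2d-m)},\qquad e_3=\frac{ts}{2s+d},
$$

$e_*=\min(e_1,e_2,e_3)$, and

$$
\epsilon_{1n}=n^{-e_1},\quad\epsilon_{2n}=n^{-e_2},\quad\epsilon_{3n}=\left(\frac{\log n}{n}\right)^{e_3}\frac1{\log^tn},\quad\epsilon_n=\epsilon_{1n}+\epsilon_{2n}+\epsilon_{3n}.
$$

**THEOREM 3.1** *Under Assumptions N, S and X, $\mathcal R_n(f)\asymp\epsilon_n$ uniformly in $f\in\mathcal F$.*

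The term $\epsilon_{1n}$ is the cost of the linear part of the problem. The term $\epsilon_{2n}$ arises because small oscillations of the distribution function and of the conditional density can be correlated across $x$. This shifts $\theta$ while being hard to detect.

The term $\epsilon_{3n}$ is the part of the nonlinearity which no estimator can remove. If $\eta_0=(\log n/n)^{s/(2s+d)}$ is the uniform rate for $q$, then $\epsilon_{3n}=(\eta_0/\log n)^t$. This does not depend on $m$, so that averaging over a larger set does not reduce it. For comparison, the Bahadur remainder bound at the uniformly optimal bandwidth is $\eta_0^{3/2}$.

**Corollary 3.2** *Under Assumptions N, S and X, $\mathcal R_n(f)\asymp n^{-s/(2s+d-m)}$ if and only if*

$$
s\ge\max\left\{\frac{tm}{2(t-1)}-\frac d2,\ \frac{(3t-2)m-2(t-1)d}{4t-3}\right\}.\tag{1}
$$

*When $t\le2$, the second entry of the maximum can be omitted and $\epsilon_n\asymp\epsilon_{1n}+\epsilon_{3n}$.*

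**Examples 1 and 3 (Cont'd).** Let $m=d-1$ and $t=2$. The minimax rate is $n^{-s/(2s+1)}$ if $s\ge d/2-1$, and $(\log n/n)^{2s/(2s+d)}/\log^2n$ otherwise. With two forcing variables, the first rate holds for every $s>0$. The rate for the untrimmed average derivative is always slower than $n^{-1/2}$. This agrees with the requirement, in the efficiency theory of Newey and Stoker (1993), that the weight vanish on the boundary.

**Example 2 (Cont'd).** For $t=2$, the $d_1$-dimensional rate $n^{-s/(2s+d_1)}$ is attainable if and only if $s\ge d/2-d_1$.

**Example 4 (Cont'd).** For $t=3$ all three regimes occur. The rate is $\epsilon_{3n}$ for $s<d/13$, $n^{-10s/(11s+3d)}$ for $d/13\le s\le d/3$, and $n^{-1/2}$ for $s\ge d/3$.

## 3.3 Unknown covariate density

Let $\mathcal R_n(\mathcal F)$ be the minimax risk when the supremum is also over $f\in\mathcal F$.

**THEOREM 3.3** *Under Assumptions N, S and X, for every $\delta>0$ there is a $c_\delta>0$ such that*

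$$
c_\delta\left(\epsilon_n+n^{-s/d-\delta}\right)\le\mathcal R_n(\mathcal F)\le C\left(\epsilon_n+\left(\frac{\log n}n\right)^{s/d}\right).
$$

*Consequently $\mathcal R_n(\mathcal F)=n^{-\min(e_1,e_3,s/d)+o(1)}$, and $\mathcal R_n(\mathcal F)\asymp\epsilon_n$ if $e_*<s/d$.*

The inequality $e_1<s/d$ is equivalent to $s>m/2$, which implies (1) when $t\ge2$. Hence, for $t\ge2$, the rate $n^{-s/(2s+d-m)}$ is attainable without knowing $f$ if $s>m/2$, and is not if $s<m/2$. The last statement uses the fact that $f$ can be rough. Aronow and Lopatto (2026) study the effect of a rough design on a different problem, variance estimation.

# 4 A Multiscale Local Polynomial Estimator

The construction uses the accuracies $\eta_j$, the covariate bandwidths $h_j$ and the outcome bandwidths $b_j$ given by

$$
\zeta=\frac{\log n}{n},\qquad\eta_j=2^{-j}\zeta^{s/(2s+d)},\qquad h_j=\eta_j^{1/s},\qquad b_j=\eta_j^{1/t},\qquad j\ge0 .
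$$

Let $\overline\epsilon_n=\epsilon_n$ when $f$ is known and $\overline\epsilon_n=\epsilon_n+\zeta^{s/d}$ when it is not.

## 4.1 The pilot estimator and a nonlinear expansion

The first half of the sample gives a pilot estimator.

**Lemma 4.1** *Under Assumptions S and X, there is an estimator $\widehat Q\in\mathcal Q$, not depending on $f$, such that with probability at least $1-1/n$,*

$$
|\widehat Q(u|x)-Q(u|x)|\le C\eta_0\quad\text{for all }|u-\alpha|\le\delta_0\text{ and }x\in\mathcal X.\tag{2}
$$

We condition on the first half of the sample and assume (2). Put $\widehat q=\widehat Q(\alpha|\cdot)$. For $|y|\le\delta_0/(2L)$, let $G(y|x)$ and $\widehat G(y|x)$ be the inverses of $u\mapsto Q(u|x)-\widehat q(x)$ and $u\mapsto\widehat Q(u|x)-\widehat q(x)$. The function $\Delta=G-\widehat G$ is an ordinary regression function:

$$
\Delta(y|x)=\mathbb E\left[\mathbb I(Y-\widehat q(X)\le y)-\widehat G(y|X)\,\middle|\,X=x\right].
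$$

For $0\le r\le\lfloor t\rfloor$, let $D_r(x)$ and $\widehat G_r(x)$ be the coefficients of $y^r$ in the Taylor expansions of $\Delta(\cdot|x)$ and $\widehat G(\cdot|x)$ at $0$. Put $\widehat a=1/\widehat G_1$, which lies in $[1/L,L]$, and

$$
\mathrm{Rem}(y|x)=G(y|x)-\sum_{r=0}^{\lfloor t\rfloor}\left(\widehat G_r(x)+D_r(x)\right)y^r .
$$

**Proposition 4.2** *Under Assumption S and (2), uniformly over $\mathcal X$, $|D_r|\le C\eta_0^{1-r/t}$ and*

$$
q=\widehat q-\widehat aD_0+\sum_{\mathbf r}c_{\mathbf r}D_{r_1}\cdots D_{r_k}-\widehat a\,\mathrm{Rem}(-\widehat aD_0|\cdot)+O\left(\eta_0^{t+1-1/t}\right).\tag{3}
$$

*The sum is over a finite set, depending only on $t$, of tuples $\mathbf r=(r_1,\dots,r_k)$ with*

$$
k\ge2,\qquad0\le r_l<t,\qquad r_1+\dots+r_k\le k-1.\tag{4}
$$

*The coefficients $c_{\mathbf r}(x)$ are bounded and are computed from $\widehat Q$.*

Fix $\overline\eta=C\eta_0$, with $C$ so large that $|\widehat aD_0|\le\overline\eta$.

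## 4.2 Local polynomial building blocks

Let $U(z)$ be the vector of monomials of degree at most $p$, where $p$ depends only on $(s,t,d)$ and is given by Lemma 6.3. Let $K(z)=(1-\|z\|^2)_+$. For a subsample of size $N$ taken from the second half of the sample, define

$$
W_i(x,h)=\frac1{Nh^d}\,U(0)'\,\Omega(x,h)^{-1}\,U\!\left(\frac{X_i-x}h\right)K\!\left(\frac{X_i-x}h\right).
$$

When $f$ is known, $\Omega(x,h)=h^{-d}\,\mathbb E[(UU'K)((X-x)/h)]$. When $f$ is unknown, the expectation is replaced by the subsample average, which gives the usual local polynomial weights.

Let $\omega_r$ be a polynomial such that $\int_{-1}^1z^k\omega_r(z)\,dz=\mathbb I(k=r)$ for $0\le k\le\lfloor t\rfloor$. Define

$$
\widehat\Delta_j(y|x)=\sum_iW_i(x,h_j)\left[\mathbb I(Y_i-\widehat q(X_i)\le y)-\widehat G(y|X_i)\right],
$$

$$
\widehat D_{r,j}(x)=b_j^{-r}\int_{-1}^1\widehat\Delta_j(b_jz|x)\,\omega_r(z)\,dz,\qquad\widehat B_{r,j}=\widehat D_{r,j}-\widehat D_{r,j-1},
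$$

with $\widehat D_{r,-1}=0$. The levels used are $j=0,\dots,J$, where $J$ is chosen as follows.

*Case A: $f$ is known, or $e_3<s/d$.* Then $J$ is the largest $j$ with $\eta_j\ge\eta_0^{t+\kappa}$. The constant $\kappa>0$ is small enough for Lemma 6.3 and satisfies $\kappa(2+d/s)\le1/2$. If $f$ is unknown, it also satisfies $(t+\kappa)/(2s+d)<1/d$.

*Case B: $f$ is unknown and $e_3\ge s/d$.* Then $J$ is the largest $j$ with $nh_j^d\ge C_1\log n$, for a large constant $C_1$. In this case $\eta_J\asymp\zeta^{s/d}\ge\eta_0^t$.

With $\kappa'=\kappa(1-\lfloor t\rfloor/t)>0$, these choices give

$$
\max_{0\le r\le\lfloor t\rfloor}\eta_J^{1-r/t}\eta_0^r\le\begin{cases}C\eta_0^{t+\kappa'}&\text{in Case A},\\C\zeta^{s/d}&\text{in Case B},\end{cases}\tag{5}
$$

and both bounds are $O(\overline\epsilon_n)$. The subsamples have size $N\asymp n$ or, in Case A only, $N\asymp n/\log n$.

When $f$ is known, $\mathbb E_*$ denotes expectation given the first half of the sample. When $f$ is unknown, we also condition on all the covariates. A statistic $Z(\cdot)$ computed from a subsample of size $N$ is said to be *of type $(S,V,h)$* if, for all $x,x'\in\mathcal X$,

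$$
|\mathbb E_*Z(x)|\le S,\qquad|\mathrm{Cov}_*(Z(x),Z(x'))|\le V\,\mathbb I(\|x-x'\|\le h)+S^2/N .
$$

**Proposition 4.3** *Suppose Assumptions S and X hold. On an event of the conditioning variables with probability at least $1-2/n$, (2) holds and, for all the subsamples used below, $j\le J$, $r\le\lfloor t\rfloor$, $x\in\mathcal X$ and $|y|\le\max(b_j,\overline\eta)$,*

$$
|\mathbb E_*\widehat\Delta_j(y|x)-\Delta(y|x)|\le C\eta_j,\qquad|\mathbb E_*\widehat D_{r,j}(x)-D_r(x)|\le C\eta_j^{1-r/t}.
$$

*Moreover, with $V_{r,j}=b_j^{\mathbb I(r\ge1)-2r}/(Nh_j^d)$, the statistic $\widehat D_{r,j}$ is of type $(C\eta_0^{1-r/t},CV_{r,j},Ch_j)$ and $\widehat B_{r,j}$ is of type $(C\eta_j^{1-r/t},CV_{r,j},Ch_j)$.*

## 4.3 The estimator

The terms of (3) are estimated separately. The second half of the sample is split anew for each term, and superscripts indicate disjoint subsamples of equal size.

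**The linear term.** Let $j_*$ be the largest $j\le J$ with $\eta_j\ge\epsilon_{1n}$. Estimate $T_0=\int\widehat aD_0\,d\nu$ by $\widehat T_0=\int\widehat a\widehat D_{0,j_*}d\nu$.

**The products.** Let $T_{\mathbf r}=\int c_{\mathbf r}D_{r_1}\cdots D_{r_k}d\nu$. For $\mathbf j\in\{0,\dots,J\}^k$ and a nonempty $A\subset\{1,\dots,k\}$, put

$$
S_{\mathbf j}=\prod_{l=1}^k\eta_{j_l}^{1-r_l/t},\qquad V_{\mathbf j,A}=S_{\mathbf j}^2\left(\min_{l\in A}h_{j_l}^m\right)\prod_{l\in A}\frac{b_{j_l}^{\mathbb I(r_l\ge1)}}{nh_{j_l}^d\eta_{j_l}^2}.
$$

These quantities control the mean and the variance of an integrated product of blocks. A product is kept when the bound on its standard deviation does not exceed the bound on its mean:

$$
\widehat T_{\mathbf r}=\sum_{\mathbf j:\ \max_AV_{\mathbf j,A}\le S_{\mathbf j}^2}\int c_{\mathbf r}\prod_{l=1}^k\widehat B^{(l)}_{r_l,j_l}\,d\nu .
$$

**The Taylor remainder.** Let $\Theta=\int\widehat a\,\mathrm{Rem}(-\widehat aD_0|\cdot)\,d\nu$. Set $\widehat\Theta=0$ unless Case A holds and $e_3=e_*$. In that situation, let $k_n$ be the integer part of $c_*\log n$, for a small $c_*\in(0,1)$.

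The de la Vallée Poussin operator is a linear map from $C[-1,1]$ to the polynomials of degree at most $k_n$. It has norm at most $3$ and reproduces the polynomials of degree at most $k_n/2$. Write the coefficient of $z^k$ in the image of $g$ as $\int g\,d\lambda_k$, where $\lambda_k$ is a signed measure. Using $k_n+1$ subsamples, define

$$
\widehat{\mathrm{Rem}}(y|x)=\widehat G(y|x)+\widehat\Delta_J^{(0)}(y|x)-\sum_{r=0}^{\lfloor t\rfloor}\left(\widehat G_r(x)+\widehat D^{(0)}_{r,J}(x)\right)y^r,
$$

$\widehat\gamma_k(x)=\int\widehat{\mathrm{Rem}}(\overline\eta z|x)\,\lambda_k(dz)$ and, for a large integer $A_0$,

$$
\widehat\Theta=\sum_{k=0}^{k_n}\ \sum_{j_1+\dots+j_k\le A_0k_n}\int\widehat a\,\widehat\gamma_k\prod_{l=1}^k\left(-\frac{\widehat a\,\widehat B^{(l)}_{0,j_l}}{\overline\eta}\right)d\nu .\tag{6}
$$

The restriction on $j_1+\dots+j_k$ allows a few factors to use a very small bandwidth, but not all of them together. This keeps the variance inflation exponential in $k_n$, so that the degree can be of order $\log n$.

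The final estimator $\widehat\theta$ is the projection of

$$
\int\widehat q\,d\nu-\widehat T_0+\sum_{\mathbf r}\widehat T_{\mathbf r}-\widehat\Theta
$$

on the interval $[-L|\nu|(\mathcal X),L|\nu|(\mathcal X)]$. It is set to $0$ if one of the matrices $\Omega(x,h_j)$ is singular.

**Proposition 4.4** *Suppose Assumptions N-(i), S and X hold. If $A_0$ is large enough and $c_*$ is then small enough, on the event of Proposition 4.3,*

$$
\mathbb E_*|\widehat T_0-T_0|+\sum_{\mathbf r}\mathbb E_*|\widehat T_{\mathbf r}-T_{\mathbf r}|+\mathbb E_*|\widehat\Theta-\Theta|\le C\overline\epsilon_n .
$$

# 5 Conclusion

Under the support condition of Fan and Guerre (2016), the shape of the boundary does not affect the minimax rate for an integral of a conditional quantile, except through the dimension of the integrating measure. What limits the gain from averaging is the nonlinearity of the quantile. With a known covariate density, Theorem 3.1 gives the exact order of this effect. With an unknown bounded density, Theorem 3.3 gives the exact order when $e_*<s/d$, and only the exponent otherwise. The estimator uses the constants of the model, including $s$ and $t$. Adaptation to these indices, and unknown covariate densities of a given smoothness, are not treated.

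# 6 Proof section

Put $\overline d=2+d/s$ and $\overline m=m/s$. Then $\overline d-\overline m\ge2$, $\zeta=\eta_0^{\overline d}=\eta_0^2h_0^d$, and

$$
e_1=\frac1{\overline d-\overline m},\qquad e_2=\frac{4-2/t}{2\overline d-\overline m-1/t},\qquad e_3=\frac t{\overline d}.
$$

We use the standard interpolation inequality: on an interval of fixed length, $\|g\|_t\le C$ and $|g|\le\delta\le1$ imply

$$
|g^{(r)}|\le C'\delta^{1-r/t},\qquad r\le\lfloor t\rfloor.\tag{7}
$$

We start with two lemmas which are used several times.

**Lemma 6.1** *If $e_2=e_*$, then $t>2$, $m>5s/2$, $tm>d+s$ and $e_2>s/d$.*

**Proof of Lemma 6.1.** We have

$$
\frac{4-2/t}{e_2}=\frac1{e_1}+\frac t{e_3}-\frac1t<\frac{1+t}{e_2}.
$$

Hence $(t-1)(t-2)>0$, so that $t>2$. The inequality $e_2\le e_1$ is equivalent to

$$
(3t-2)m\ge(4t-3)s+2(t-1)d.\tag{8}
$$

As $d\ge m$, this gives $m\ge(4-3/t)s>5s/2$. For $t>2$, both $t(4t-3)$ and $2t(t-1)$ exceed $3t-2$, so that (8) also gives $tm>d+s$. Finally, $e_2>s/d$ is equivalent to $(2-2/t)d+m>(4-1/t)s$, and the left side exceeds $2m>5s$. □

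**Lemma 6.2** *Suppose Assumption X-(i) holds. For each $p$ there is a $c_p>0$ with the following property. For $x\in\mathcal X$, $h\le\kappa_0$ and any polynomial $P$ of degree at most $p$, the set $\mathcal X\cap\mathcal V(x,h/2)$ contains a ball of radius $c_ph$ on which*

$$
|P|\ge c_p\sup_{\mathcal V(x,\sqrt d\,h)}\left(|P|+h\|\nabla P\|\right).
$$

**Proof of Lemma 6.2.** The set contains a ball $\mathcal V(x',\kappa_1h/2)$. By rescaling and equivalence of norms on polynomials of degree at most $p$, the maximum of $|P|$ on $\mathcal V(x',\kappa_1h/4)$ is at least a constant times the maximum of $|P|+h\|\nabla P\|$ on $\mathcal V(x',2\sqrt d\,h)$. A small ball around a maximizer has the stated property. □

## 6.1 Lemma 4.1 and Proposition 4.2

**Proof of Lemma 4.1.** The estimator inverts local sign tests, in the spirit of Dümbgen and Johns (2004). Write $Y_i=Q(\upsilon_i|X_i)$, where $\upsilon_i$ is uniform on $(0,1)$ and independent of $X_i$. Let $c_1=c_{\lfloor s\rfloor}$ be as in Lemma 6.2. Let $\mathcal B$ be the set of balls of radius $c_1h_0/2$ which lie in $\mathcal X$ and are centered on a grid of mesh $c_1h_0/(2\sqrt d)$. There are at most $Cn$ of them, and every ball of radius $c_1h_0$ in $\mathcal X$ contains one.

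Let $N_B$ be the number of covariates of the first half of the sample in $B$. Recall that $nh_0^d=\eta_0^{-2}\log n$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability at least $1-1/n$, every $B\in\mathcal B$ satisfies $N_B\ge cnh_0^d$ and

$$
\sup_{0\le u\le1}\Big|N_B^{-1}\sum_{X_i\in B}\mathbb I(\upsilon_i\le u)-u\Big|\le C_2\eta_0.\tag{9}
$$

Take a finite $\eta_0$-net of $\mathcal Q$ for the supremum norm on $I\times\mathcal X$. Let $\widehat Q$ be its first element such that, for all $B\in\mathcal B$ and $|u-\alpha|\le\delta_0$,

$$
\Big|N_B^{-1}\sum_{X_i\in B}\mathbb I(Y_i\le\widehat Q(u|X_i))-u\Big|\le(C_2+L)\eta_0,\tag{10}
$$

or an arbitrary element if there is none. The value at $(u,x)$ of a net element within $\eta_0$ of $Q$ lies between $Q(u-L\eta_0|x)$ and $Q(u+L\eta_0|x)$. Hence this element satisfies (10) when (9) holds.

Suppose now that $|\widehat Q(u|x)-Q(u|x)|>C_3\eta_0$. On $\mathcal V(x,h_0)$, the function $(\widehat Q-Q)(u|\cdot)$ is within $C\eta_0$ of its Taylor polynomial at $x$. By Lemma 6.2, there is a $B\in\mathcal B$ on which this function has a constant sign and an absolute value of at least $(c_1C_3-C)\eta_0$. If $c_1C_3-C>L(2C_2+L)$, the bound $\partial_uQ\le L$ and (9) contradict (10). □

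**Proof of Proposition 4.2.** By Assumption S and the inverse function theorem, $G(\cdot|x)$ and $\widehat G(\cdot|x)$ have bounded $\|\cdot\|_t$ norms and derivatives in $[1/L,L]$. By (2), $|\Delta|\le C\eta_0$, and (7) gives the bound on $D_r$. Also

$$
|\mathrm{Rem}(y|x)|\le C|y|^t,\qquad|\partial_y\mathrm{Rem}(y|x)|\le C|y|^{t-1}.\tag{11}
$$

Omit $x$, and put $v=q-\widehat q=O(\eta_0)$ and $\tau=\eta_0^{1-1/t}$. Since $G(v)=\alpha=\widehat G_0$,

$$
v=\Gamma(v)-\widehat a\,\mathrm{Rem}(v),\qquad\Gamma(y)=-\widehat a\Big(\sum_{r=0}^{\lfloor t\rfloor}D_ry^r+\sum_{r=2}^{\lfloor t\rfloor}\widehat G_ry^r\Big).
$$

For $y=O(\eta_0)$ we have $\Gamma(y)=O(\eta_0)$ and $\Gamma'(y)=O(\tau)$. Let $v_0=0$ and $v_{i+1}=\Gamma(v_i)$. Then

$$
v-v_{i+1}=-\widehat a\,\mathrm{Rem}(v)+O(\tau|v-v_i|),\tag{12}
$$

so that $|v-v_i|\le C(\tau^i\eta_0+\eta_0^t)$ for each fixed $i$. For $i=\lceil t\rceil$ this is $O(\eta_0^t)$. For $i=1$ it gives $v=-\widehat aD_0+O(\tau\eta_0)$, because $t\ge2-1/t$. By (11), $\mathrm{Rem}(v)=\mathrm{Rem}(-\widehat aD_0)+O(\tau\eta_0^t)$. Hence (12) gives

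$$
v=v_{\lceil t\rceil+1}-\widehat a\,\mathrm{Rem}(-\widehat aD_0)+O(\tau\eta_0^t).
$$

Each $v_i$ with $i\ge1$ is a polynomial in the $D_r$, with no constant term and with linear part $-\widehat aD_0$. Give the monomial $D_{r_1}\cdots D_{r_k}$ the weight $\sum_l(1-r_l)$. If all monomials of $v_i$ have weight at least one, so do those of $D_rv_i^r$ and of $\widehat G_rv_i^r$, $r\ge2$. This proves (4) by induction. □

## 6.2 Proposition 4.3

The function $\Delta(y|\cdot)$ need not be $s$-Hölder. The next lemma shows that it can be approximated as well as an $s$-Hölder function at the scales we use, provided the polynomial degree is raised.

**Lemma 6.3** *Suppose Assumptions S and X and (2) hold. There is an integer $p$ such that the following holds for all small $\kappa>0$. If $\eta_j\ge\eta_0^{t+\kappa}$, $x_0\in\mathcal X$ and $|y|\le\max(b_j,\overline\eta)$, then on $\mathcal X\cap\mathcal V(x_0,h_j)$ the function $\Delta(y|\cdot)$ is within $C\eta_j$ of a polynomial of degree at most $p$.*

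**Proof of Lemma 6.3.** It is enough to treat $G$, since $\widehat G$ is the special case $Q=\widehat Q$. Write $\eta,h,b$ for $\eta_j,h_j,b_j$. Put $u_0=G(y|x_0)$, so that $|u_0-\alpha|\le C(b+\eta_0)$. Let $x=x_0+hz$ with $z\in[-1,1]^d$.

The Taylor polynomial of $v=q-\widehat q$ at $x_0$ is $O(\eta_0)$ on $\mathcal X\cap\mathcal V(x_0,h_0)$. Lemma 6.2 bounds its gradient by $C\eta_0/h_0$, so that

$$
|v(x)-v(x_0)|\le C(\eta+\eta_0h/h_0).
$$

Applying (7) to $Q(\cdot|x)-Q(\cdot|x_0)$ gives, with $\beta=\min(s,1)(1-1/t)$,

$$
|\partial_uQ(u|x)-\partial_uQ(u|x_0)|\le Ch^\beta.\tag{13}
$$

Since $Q(u_0|x_0)-\widehat q(x_0)=y$, integrating (13) from $\alpha$ to $u_0$ yields

$$
|Q(u_0|x)-\widehat q(x)-y|\le C\left(b+\eta_0h/h_0+\eta_0h^\beta\right)\le Cb.\tag{14}
$$

The last inequality is clear if $\eta\ge\eta_0^t$, because then $\eta_0\le b$. If $\eta<\eta_0^t$, both $h/h_0$ and $h^\beta$ are at most $\eta_0^{\beta t/s}$, while $b\ge\eta_0^{1+\kappa/t}$. The inequality then holds for $\kappa\le\beta t^2/s$.

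Define

$$
\Psi(w,z)=b^{-1}\left[Q(u_0+bw|x_0+hz)-\widehat q(x_0+hz)-y\right].
$$

By (14) and $\partial_w\Psi\ge1/L$, the root $w(z)$ of $\Psi(\cdot,z)$ satisfies $|w(z)|\le C_4$. It is related to $G$ by $G(y|x)=u_0+bw(z)$. Work on the box $|w|\le C_4+1$, $z\in[-1,1]^d$, and let $a=\partial_uQ(u_0|x_0)$. By (13) and Assumption S, $|\partial_w\Psi-a|\le C\eta^{\beta'}$ for some $\beta'>0$ depending only on $s$ and $t$.

Let $\Pi_w$ and $\Pi_z$ be Lagrange interpolation operators at fixed nodes, of degree $\lfloor t\rfloor$ in $w$ and of degree $\lfloor s\rfloor$ in each coordinate of $z$. They are bounded in the supremum norm. The polynomial $\Psi_0=\Pi_w\Pi_z\Psi$ therefore satisfies

$$
|\Psi-\Psi_0|\le|\Psi-\Pi_w\Psi|+|\Pi_w(\Psi-\Pi_z\Psi)|\le C(b^t+h^s)/b\le C\eta/b .
$$

Let $w_0=0$ and $w_{i+1}(z)=w_i(z)-\Psi_0(w_i(z),z)/a$. Then

$$
|w_{i+1}(z)-w(z)|\le C\eta^{\beta'}|w_i(z)-w(z)|+C\eta/b .
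$$

As $\eta^{\beta'}$ and $\eta/b$ tend to zero, the iterates remain in the box. After $\lceil1/\beta'\rceil$ steps the error is $O(\eta/b)$, and the iterate is a polynomial in $z$ of bounded degree. Multiplying by $b$ proves the lemma. □

**Proof of Proposition 4.3.** By Lemma 6.2, the eigenvalues of the population matrix $\Omega(x,h)$ lie in $[c,C]$. This is also the content of Lemma 7.1 in Fan and Guerre (2016).

When $f$ is unknown, $Nh_j^d$ is at least a large multiple of $\log n$ for each of the $O(\log^2n)$ pairs of a subsample and a level. The entries of $UU'K$ are bounded and Lipschitz. The Bernstein inequality on a grid of polynomially many points $x$ then shows that, with probability at least $1-1/n$, all the sample matrices are within $c/2$ of their expectations. On this event $|W_i|\le C/(Nh^d)$ and $\sum_i|W_i|\le C$.

In both settings, the functional $\varphi\mapsto\mathbb E_*\sum_iW_i(x,h)\varphi(X_i)$ equals $\varphi(x)$ for polynomials of degree at most $p$. It is also bounded by $C\sup_{\mathcal X\cap\mathcal V(x,h)}|\varphi|$. Lemma 6.3 thus gives the first bias bound. The second follows from the first and from

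$$
b_j^{-r}\int_{-1}^1\Delta(b_jz|x)\,\omega_r(z)\,dz=D_r(x)+O(b_j^{t-r}).
$$

For any responses $Z_i=Z(X_i,Y_i,x)$, the bounds on the weights give

$$
\mathrm{Var}_*\Big(\sum_iW_i(x,h)Z_i\Big)\le\frac C{Nh^d}\sup_{x'\in\mathcal X}\mathbb E[Z_i^2|X_i=x'].\tag{15}
$$

The response in $\widehat D_{0,j}$ is bounded. For $r\ge1$ we have $\int\omega_r=0$. The indicator part of the response in $\widehat D_{r,j}$ is then $O(b_j^{-r})$ and vanishes unless $|Y_i-\widehat q(X_i)|\le b_j$, an event of conditional probability $O(b_j)$. The part involving $\widehat G$ is $O(b_j^{1-r})$. Hence (15) bounds the variances of $\widehat D_{r,j}$ and $\widehat B_{r,j}$ by $CV_{r,j}$.

If $\|x-x'\|>Ch_j$, no observation contributes at both $x$ and $x'$. The covariance is then zero when the covariates are conditioned on. Otherwise it is minus the product of the two means divided by $N$. The bounds on the means follow from the bias bounds and Proposition 4.2. □

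## 6.3 Proposition 4.4 and the upper bounds

**Lemma 6.4** *Let $Z_1,\dots,Z_k$ be computed from disjoint subsamples of size $N$, with $Z_l$ of type $(S_l,V_l,\mathsf h_l)$. Under Assumption N-(i), for any function $|\varphi|\le1$ determined by the conditioning variables,*

$$
\mathrm{Var}_*\Big(\int\varphi\prod_lZ_l\,d\nu\Big)\le C2^k\Big(\sum_{A\ne\emptyset}\big(\min_{l\in A}\mathsf h_l^m\big)\prod_{l\in A}V_l\prod_{l\notin A}S_l^2+\frac1N\prod_lS_l^2\Big),
$$

*where $C$ does not depend on $k$.*

**Proof of Lemma 6.4.** By independence, the covariance of the products at $x$ and $x'$ is bounded in absolute value by

$$
\prod_l\left[(1+1/N)S_l^2+V_l\,\mathbb I(\|x-x'\|\le\mathsf h_l)\right]-\prod_lS_l^2 .
$$

Expand this product, use $(1+1/N)^k-1\le2^k/N$, and integrate using $\iint\mathbb I(\|x-x'\|\le h)\,d|\nu|\,d|\nu|\le Ch^m$. □

The next lemma shows that the products in (3) create no rate slower than the three in Theorem 3.1.

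**Lemma 6.5** *For every $\mathbf r$ satisfying (4) and every nonempty $A$,*

$$
\sum_{\mathbf j\in\{0,\dots,J\}^k}\min\left(S_{\mathbf j},V_{\mathbf j,A}^{1/2}\right)\le C\epsilon_n .
$$

**Proof of Lemma 6.5.** Write $\eta_{j_l}=\zeta^{\xi_l}$, so that $\xi_l\ge\xi_0:=1/\overline d$. Put $\sigma_l=1-r_l/t>0$ and

$$
\rho(\xi)=\sum_{l\in A}\left(\overline d\,\xi_l-1-\mathbb I(r_l\ge1)\frac{\xi_l}t\right)-\overline m\max_{l\in A}\xi_l,\qquad\Phi(\xi)=\sum_{l=1}^k\sigma_l\xi_l+\tfrac12(-\rho(\xi))_+ .
$$

Since $1/n\le\zeta$, the summand is at most $\zeta^{\Phi(\xi)}$. There are $O(\log^kn)$ summands, and $\epsilon_n\ge n^{-e_*}/\log^tn$. It therefore suffices to show that $\min\Phi>e_*$ on $[\xi_0,\infty)^k$. We do so except in one case, which is summed directly in Step 4.

*Step 1: Reduction to vertices.* In minimizing $\Phi$ we may take $\xi_l=\xi_0$ for $l\notin A$. Fix the index $l_*\in A$ at which $\xi_l$ is largest. The constraints $\xi_0\le\xi_l\le\xi_{l_*}$, $l\in A$, define a cone over a cube, with apex $(\xi_0,\dots,\xi_0)$. On each edge of the cone, the coordinates in some nonempty $B\subset A$ share a value $\chi$, and the others equal $\xi_0$.

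The function $\rho$ is affine on the cone. On each of the parts $\{\rho\ge0\}$ and $\{\rho\le0\}$, the function $\Phi$ is affine and bounded below. Its minimum is thus attained at the apex or at a point of an edge where $\rho=0$.

At the apex, $\rho\le-\overline m\xi_0$, and (4) gives $\sum_l\sigma_l>1$. Hence

$$
\Phi>\frac{1+\overline m/2}{\overline d}\ge\frac1{\overline d-\overline m}=e_1,
$$

where the second inequality is equivalent to $\overline m(\overline d-\overline m-2)\ge0$.

Consider now a point of an edge where $\rho=0$. Let $\ell=|B|$, $r_B=\sum_{l\in B}r_l$ and $\iota=\mathbb I(r_B\ge1)$. Then $0\le\ell(\overline d\chi-1)-\iota\chi/t-\overline m\chi$, so that

$$
\chi\ge\frac{\ell}{\ell\overline d-\overline m-\iota/t}>\xi_0,\qquad\Phi=\left(\ell-\frac{r_B}t\right)\chi+\xi_0\sum_{l\notin B}\sigma_l.\tag{16}
$$

Since $\sigma_l\ge\max(0,1-r_l)$, condition (4) gives

$$
\sum_{l\notin B}\sigma_l\ge(r_B-\ell+1)_+.\tag{17}
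$$

*Step 2: The case $r_B=0$.* If $\ell=1$, then $\Phi>\chi\ge e_1$ because $k\ge2$. If $\ell\ge2$, then

$$
\Phi\ge\frac{\ell^2}{\ell\overline d-\overline m}\ge\frac4{2\overline d-\overline m}>e_2 .
$$

The second inequality uses $2\ell\overline d\ge(\ell+2)\overline m$, and the third uses $2\overline d-\overline m>2$.

*Step 3: The case $r_B\ge1$.* If $\chi>t\xi_0$, then (16) and (17) give $\Phi>(\ell(t-1)+1)\xi_0\ge e_3$. If $\chi\le t\xi_0$, they give

$$
\Phi\ge\left(\ell-\frac{\ell-1}t\right)\chi\ge\frac{\ell\,(\ell-(\ell-1)/t)}{\ell\overline d-\overline m-1/t}.\tag{18}
$$

There are four possibilities.

- If $\ell=1$, the right side of (18) exceeds $e_1$.
- If $\ell\ge t+1$, then $\ell-(\ell-1)/t\ge t$, so that $\Phi\ge t\chi>e_3$.
- If $3\le\ell<t+1$, the numerator in (18) is at least $(\ell-1)(4-2/t)$, because $\ell-2\ge(\ell-1)/t$. The denominator is smaller than $(\ell-1)(2\overline d-\overline m-1/t)$, because $\overline d-\overline m>1/t$. Hence $\Phi>e_2$.
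- If $\ell=2$, then (18) gives $\Phi\ge e_2$. Suppose that $k\ge3$. The first inequality in (18) is strict if $r_B=1$, or if $r_B\ge2$ and $\chi<t\xi_0$. If $\chi=t\xi_0$, then $\Phi\ge(2t-1)\xi_0>e_3$.

Thus $\min\Phi>e_*$, except possibly when $k=2$, $A=\{1,2\}$, $\{r_1,r_2\}=\{0,1\}$ and $e_2=e_*$.

*Step 4: The remaining case.* Take $r_1=0$ and $r_2=1$. Define $\eta_*$ by $\eta_*^{2-1/t}=\epsilon_{2n}$, and write $\eta_{j_l}=\eta_*2^{-y_l}$. Then $S_{\mathbf j}=\epsilon_{2n}2^{-\Lambda_1(y)}$ and $V_{\mathbf j,A}=\epsilon_{2n}^22^{\Lambda_2(y)}$, where

$$
\Lambda_1(y)=y_1+\left(1-\frac1t\right)y_2,\qquad\Lambda_2(y)=\frac ds(y_1+y_2)+\frac{y_2}t-\frac ms\max(y_1,y_2).
$$

The line $\Lambda_1=0$ consists of the rays through $(1-1/t,-1)$ and $(1/t-1,1)$. At the first point $\Lambda_2$ is clearly negative. At the second it equals $(d+s-tm)/(st)$, which is negative by Lemma 6.1. Both functions increase strictly in the direction $(1,1)$. Hence $\Lambda_2(y)<0$ whenever $y\ne0$ and $\Lambda_1(y)\le0$.

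By homogeneity, $\max(\Lambda_1,-\Lambda_2/2)\ge c\|y\|$. As $y$ ranges over a subset of a translate of $\mathbb Z^2$, the sum is at most $\epsilon_{2n}\sum_y2^{-c\|y\|}\le C\epsilon_{2n}$. □

**Proof of Proposition 4.4.**

*The linear term.* By Proposition 4.3 and (5), the bias of $\widehat T_0$ is at most $C\eta_{j_*}\le C(\epsilon_{1n}+\eta_J)\le C\overline\epsilon_n$. By Lemma 6.4, its variance is at most $Ch_{j_*}^{m-d}/n\le C\epsilon_{1n}^2$.

*The products.* For subsample $l$, put $\mu^{(l)}_{r,j}=\mathbb E_*\widehat B^{(l)}_{r,j}$ for $j\le J$, and $\mu^{(l)}_{r,J+1}=D_r-\mathbb E_*\widehat D^{(l)}_{r,J}$. Then

$$
D_r=\sum_{j=0}^{J+1}\mu^{(l)}_{r,j},\qquad|\mu^{(l)}_{r,j}|\le C\eta_j^{1-r/t}.\tag{19}
$$

Insert (19) in $T_{\mathbf r}$, using subsample $l$ for the $l$th factor. By (4), $\sum_{i\ne l}(1-r_i/t)\ge r_l$. The terms with $j_l=J+1$ therefore sum to at most $C\eta_J^{1-r_l/t}\eta_0^{r_l}$, which is $O(\overline\epsilon_n)$ by (5).

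Any other term which is omitted from $\widehat T_{\mathbf r}$ costs at most $CS_{\mathbf j}$. A term which is kept is estimated without bias. By Lemma 6.4, its standard deviation is at most $C(\max_AV_{\mathbf j,A}^{1/2}+n^{-1/2}S_{\mathbf j})$. Hence

$$
\mathbb E_*|\widehat T_{\mathbf r}-T_{\mathbf r}|\le C\overline\epsilon_n+Cn^{-1/2}+C\sum_A\sum_{\mathbf j}\min\left(S_{\mathbf j},V_{\mathbf j,A}^{1/2}\right).
$$

This is $O(\overline\epsilon_n)$ by Lemma 6.5 and $n^{-1/2}\le\epsilon_{1n}$.

*The Taylor remainder.* By (11), $|\Theta|\le C\eta_0^t$. This is $O(\overline\epsilon_n)$ in Case B and also when $e_3>e_*$. Assume therefore that Case A holds and $e_3=e_*$. In the rest of this proof, $c$ and $C$ do not depend on $A_0$ or $c_*$. Since $J\ge c\log n$, we have $A_0k_n\le J$ when $c_*$ is small enough, so that (6) is well defined.

Jackson's theorem states that a function on $[-1,1]$ whose derivative of order $\lfloor t\rfloor$ has $(t-\lfloor t\rfloor)$-Hölder constant $H$ is within $CHk^{-t}$ of a polynomial of degree $k$, for every $k>t$ (DeVore and Lorentz, 1993, Chapter 7). Apply this to $z\mapsto\mathrm{Rem}(\overline\eta z|x)$, for which $H\le C\eta_0^t$. With $\gamma_k(x)=\int\mathrm{Rem}(\overline\eta z|x)\,\lambda_k(dz)$, the properties of the de la Vallée Poussin operator give

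$$
\Big|\Theta-\sum_{k=0}^{k_n}\int\widehat a\,\gamma_k\Big(-\frac{\widehat aD_0}{\overline\eta}\Big)^kd\nu\Big|\le C\left(\frac{\eta_0}{k_n}\right)^t.\tag{20}
$$

The coefficients of a polynomial of degree $k_n$ bounded by one on $[-1,1]$ are at most $3^{k_n}$ in absolute value. Hence $\lambda_k$ has total variation at most $3^{k_n+1}$. By (11), Proposition 4.3 and (5),

$$
|\gamma_k|\le C^{k_n}\eta_0^t,\qquad|\mathbb E_*\widehat\gamma_k-\gamma_k|\le C^{k_n}\eta_0^{t+\kappa'}.
$$

Expand $(D_0/\overline\eta)^k$ using (19). The terms omitted from (6) sum to at most

$$
C^k\sum_{j_1+\dots+j_k>A_0k_n}2^{-(j_1+\dots+j_k)}\le C^k\,2^{-A_0k_n/2}\Big(\sum_{j\ge0}2^{-j/2}\Big)^k .
$$

It follows that $\mathbb E_*\widehat\Theta$ differs from the sum in (20) by at most

$$
C^{k_n}\eta_0^t\left(2^{-A_0k_n/2}+\eta_0^{\kappa'}\right).\tag{21}
$$

We turn to the variance. Let $|y|\le\overline\eta$, and recall that $b_J\asymp\eta_0^{1+\kappa/t}$. Since $\int\omega_0=1$, the response in $\widehat\Delta_J(y|x)-\widehat D_{0,J}(x)$ is bounded, and it is $O(\eta_0)$ unless $|Y_i-\widehat q(X_i)|\le C\eta_0$. Its conditional second moment is thus $O(\eta_0)$. For $r\ge1$, the response in $y^r\widehat D_{r,J}(x)$ has conditional second moment at most $C\eta_0^{2r}b_J^{1-2r}\le C\eta_0^{1-2\kappa}$.

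The deterministic part of $\widehat{\mathrm{Rem}}$ is the Taylor remainder of $\widehat G$, and is $O(\eta_0^t)$. So the mean of its random part is also $O(\eta_0^t)$. Since $1/N\le C\zeta$, the argument of Proposition 4.3 shows that $\widehat\gamma_k$ is of type

$$
\left(C^{k_n}\eta_0^t,\ C^{k_n}\zeta\,\eta_0^{1-2\kappa}h_J^{-d},\ Ch_J\right).
$$

As $\zeta=\eta_0^2h_0^d$, the statistic $\widehat B_{0,j}/\overline\eta$ is of type $(C,C2^{jd/s},Ch_0)$. By Lemma 6.4, each integral in (6) has variance at most

$$
C^{k_n}2^{A_0k_nd/s}\left(\zeta\,\eta_0^{1-2\kappa}h_J^{m-d}+\eta_0^{2t}(h_0^m+\zeta)\right).
$$

The inequality $e_3\le e_1$ means that $\zeta\le\eta_0^{2t+t(d-m)/s}$. Hence the first term in parentheses is at most $\eta_0^{2t+1-\kappa\overline d}\le\eta_0^{2t+1/2}$. Because $m>0$, the whole expression in parentheses is at most $\eta_0^{2t}n^{-c}$. There are at most $(k_n+1)2^{(A_0+1)k_n}$ integrals in (6), so that

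$$
\mathrm{Var}_*^{1/2}(\widehat\Theta)\le\left(C2^{A_0(1+d/s)}\right)^{k_n}\eta_0^t\,n^{-c/2}.\tag{22}
$$

Choose first $A_0$ so that $C2^{-A_0/2}\le1/2$ in (21), and then $c_*$ small enough. Both (21) and (22) are then at most $\eta_0^t$ times a negative power of $n$. The right side of (20) is $O(\epsilon_{3n})$. □

**Proof of the upper bounds in Theorems 3.1 and 3.3.** The error term in (3) is $o(\epsilon_{3n})$. The projection defining $\widehat\theta$ cannot increase the error, and it bounds the error outside the event of Proposition 4.3. Propositions 4.2 and 4.4 thus give $\mathbb E|\widehat\theta-\theta|\le C\overline\epsilon_n+C/n\le C\overline\epsilon_n$. □

## 6.4 The lower bounds and Corollary 3.2

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that, under two priors on the model, the means of $\theta$ differ by $\delta_n$ and its standard deviations are $o(\delta_n)$. Suppose also that the two marginal laws of the sample are within total variation distance $1/2$. Then the minimax risk is at least $c\delta_n$. Indeed, the test which selects the prior mean nearer to $\widehat\theta$ has error probabilities summing to at least $1/2$. By Chebyshev's inequality, an error implies $|\widehat\theta-\theta|\ge\delta_n/4$, except on an event of probability $o(1)$.

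For a bandwidth $h$, take $M\asymp h^{-m}$ balls $\mathcal V(x_\ell,h)$ as in Assumption N-(ii). Let $\phi$ be smooth with $0\le\phi\le1$, equal to one on $\mathcal V(0,1/2)$ and supported in the open unit ball. Put

$$
\phi_\ell(x)=\phi\left(\frac{x-x_\ell}h\right),\qquad\widetilde\phi_\ell(x)=\phi\left(\frac{2(x-x_\ell)}h\right).
$$

The integrals of $\phi_\ell$, $\phi_\ell^2$ and $\widetilde\phi_\ell$ against $\nu$ all lie in $[ch^m,Ch^m]$.

Let $g$ be smooth on $[0,1]$, with $g(0)=g(1)=0$ and $g=1$ on a neighborhood of $I$. Put $\eta=c_0h^s$ for a small constant $c_0>0$. All conditional laws below are perturbations of the uniform law on $[0,1]$. As $L\ge2$, Assumption S holds if both Hölder norms of $Q(u|x)-u$ are at most $1/2$.

**The bound $\epsilon_{1n}$.** Let $h^s=\epsilon_{1n}$. Compare $F(y|x)=y$ with

$$
F(y|x)=y+\eta\sum_\ell\phi_\ell(x)g(y).
$$

The second law has $Q(u|x)=u-\eta\sum_\ell\phi_\ell(x)$ on $I$, and satisfies Assumption S for small $c_0$. The two values of $\theta$ differ by at least $c\eta$. The $\chi^2$ divergence for one observation is at most $C\eta^2h^{d-m}=Cc_0^2/n$. The total variation distance for the sample is therefore at most $1/2$ for small $c_0$, and $\mathcal R_n(f)\ge c\epsilon_{1n}$.

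**The bound $\epsilon_{3n}$.** If $e_3\ge e_1$, then $\epsilon_{3n}\le\epsilon_{1n}$ because $e_3<t$. Assume $e_3<e_1$. This gives $\overline m>(t-1)(\overline d-\overline m)$, and hence

$$
m>2s(t-1).\tag{23}
$$

Let $h=h_0$ and $k=\lceil\log n\rceil$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and let $\pi$ be the arcsine law on $[-1,1]$. The probability measures $d\pi_\pm=(1\pm\mathsf T_k)\,d\pi$ have the same moments up to order $k-1$. Let $\psi_k=\mathsf T_k\psi_0$, where $\psi_0\ge0$ is a fixed nonzero smooth function supported in $(-1/2,1/2)$. Then $|\psi_k^{(r)}|\le C_rk^r$ for every $r$, and

$$
\int\psi_k\,d(\pi_+-\pi_-)=2\int\mathsf T_k^2\psi_0\,d\pi\longrightarrow\int\psi_0\,d\pi>0 .
$$

Draw $Z_1,\dots,Z_M$ independently from $\pi_+$ under the first prior, and from $\pi_-$ under the second. Given $X=x$, let $\widetilde Y$ have distribution function $y+\eta\sum_\ell Z_\ell\phi_\ell(x)g(y)$. Set

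$$
Y=\widetilde Y+c_0\left(\frac\eta k\right)^t\sum_\ell\widetilde\phi_\ell(X)\,\psi_k\left(\frac{\alpha-\widetilde Y}\eta\right).
$$

The map $\widetilde Y\mapsto Y$ is increasing and does not involve the $Z_\ell$. Since $\phi_\ell=1$ on the support of $\widetilde\phi_\ell$, for $u\in I$,

$$
Q(u|x)=u-\eta\sum_\ell Z_\ell\phi_\ell(x)+c_0\left(\frac\eta k\right)^t\sum_\ell\widetilde\phi_\ell(x)\,\psi_k\left(Z_\ell+\frac{\alpha-u}\eta\right).
$$

Both Hölder norms of $Q-u$ are at most $Cc_0$. The prior means of $\theta$ differ by at least $c(\eta/k)^t\asymp\epsilon_{3n}$. Its prior standard deviations are at most $C\eta h^{m/2}$, which is $o(\epsilon_{3n})$ by (23).

It remains to compare the laws of the $(X_i,\widetilde Y_i)$. Given the covariates, the groups of observations in different balls are independent, and the other observations have the same law under both priors. Let $a_i=\eta\phi_\ell(X_i)g'(y_i)$. The group in ball $\ell$ has density

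$$
p_\pm=\int\prod_i(1+za_i)\,\pi_\pm(dz).
$$

Since $\int g'=0$, the products of the $a_i$ over distinct index sets are orthogonal under Lebesgue measure. Those with fewer than $k$ factors cancel in $p_+-p_-$. Taking expectations over the covariates gives

$$
\mathbb E\|p_+-p_-\|_{L^2}^2\le4\sum_{i\ge k}\frac{\lambda^i}{i!},\qquad\lambda=n\,\mathbb E\!\int a_1^2\,dy_1\le Cc_0^2\log n .
$$

For small $c_0$ we have $\lambda\le k\exp(-5)$, and the bound is at most $8n^{-4}$. Summing over the $M\le Cn$ balls shows that the total variation distance is $O(1/n)$. Hence $\mathcal R_n(f)\ge c\epsilon_{3n}$.

**The bound $\epsilon_{2n}$.** If $e_2>e_*$, then $\epsilon_{2n}=o(\epsilon_{1n}+\epsilon_{3n})$. Assume $e_2=e_*$, so that $t>2$ and $m>5s/2$ by Lemma 6.1. Let $\eta_*^{2-1/t}=\epsilon_{2n}$, $h=\eta_*^{1/s}$, $b=\eta_*^{1/t}$ and $\varrho=\eta/b$, which tends to zero. The definition of $e_2$ gives

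$$
\left(nh^d\eta_*^2\right)^2=bh^m.\tag{24}
$$

Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(w)=w$ near $0$. Let the $Z_\ell$ be independent uniform signs. The two priors are given by

$$
F_\pm(y|x)=y+\eta\sum_\ell Z_\ell\phi_\ell(x)\left[g(y)\pm\psi\left(\frac{y-\alpha}b\right)\right].
$$

To check Assumption S, write $u=\alpha+bv$, $Q(u|x)=\alpha+bw$ and $x=x_\ell+hz$. For $u\in I$,

$$
v=w+\varrho Z_\ell\phi(z)(1\pm\psi(w)).
$$

By implicit differentiation, $w-v$ and its partial derivatives in $(v,z)$ of any fixed order are $O(\varrho)$. Moreover $w=v$ outside the support of $\phi$. Hence the two Hölder norms of $Q-u$ are at most $C\eta/b^t=Cc_0$ and $C\eta/h^s=Cc_0$.

In ball $\ell$,

$$
Q(\alpha|x)=\alpha-\frac{\eta Z_\ell\phi_\ell(x)}{1\pm\varrho Z_\ell\phi_\ell(x)},
$$

whose prior mean is $\alpha\pm\eta\varrho\phi_\ell^2(x)+O(\eta\varrho^3)$. The prior means of $\theta$ thus differ by at least $c\eta\varrho\asymp\epsilon_{2n}$. The standard deviations are at most $C\eta h^{m/2}$, which is $o(\eta\varrho)$ because $m>2s$.

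Condition on the covariates and consider ball $\ell$. Let $a_i$ be as above, and put $\widetilde a_i=\varrho\phi_\ell(X_i)\psi'((y_i-\alpha)/b)$. As functions of $y_i$, both integrate to zero, and they have disjoint supports. The density of the group is

$$
p_\pm=\frac12\prod_i\left(1+(a_i\pm\widetilde a_i)\right)+\frac12\prod_i\left(1-(a_i\pm\widetilde a_i)\right).
$$

Thus $p_+-p_-=2\sum\prod_{i\in A}a_i\prod_{i\in B}\widetilde a_i$, where the sum is over disjoint sets $A$ and $B$ which both have odd cardinality. These products are orthogonal, so that

$$
\mathbb E\|p_+-p_-\|_{L^2}^2\le4\sinh\left(Cnh^d\eta^2\right)\sinh\left(Cnh^d\eta^2/b\right)\le Cc_0^4h^m.\tag{25}
$$

The last step uses (24) and the fact that both arguments tend to zero. Indeed they are at most $Cnh^d\varrho^2=Cc_0^2(h^m/b^3)^{1/2}$, and $m>3s/t$.

Since $nh^d\varrho^2\to0$ and $\varrho^{-2}$ grows as a power of $n$, the Chernoff inequality shows that, with probability tending to one, no ball contains more than $\varrho^{-2}$ covariates. On this event, the arithmetic–geometric mean inequality gives

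$$
p_+\ge\prod_i\left(1-(a_i+\widetilde a_i)^2\right)^{1/2}\ge c,
$$

with $c$ independent of $c_0$. The squared Hellinger distance between $p_+$ and $p_-$ is then at most $C\|p_+-p_-\|_{L^2}^2$. Squared Hellinger distances are subadditive over independent groups. By (25), the total variation distance for the sample is at most $o(1)+(CMc_0^4h^m)^{1/2}\le o(1)+Cc_0^2$. Hence $\mathcal R_n(f)\ge c\epsilon_{2n}$, and Theorem 3.1 is proved. □

**Proof of Corollary 3.2.** Since $\epsilon_{3n}=n^{-e_3}(\log n)^{e_3-t}$ and $e_3<t$, we have $\epsilon_n\asymp\epsilon_{1n}$ if and only if $e_1\le e_3$ and $e_1\le e_2$. These are the two inequalities in (1); see (8) for the second. If $t\le2$, Lemma 6.1 gives $e_2>\min(e_1,e_3)$. □

**Proof of the lower bound in Theorem 3.3.** Theorem 3.1 gives $\mathcal R_n(\mathcal F)\ge c\epsilon_n$. For the other term, let $h^s=n^{-s/d-\delta}$. Keep a fixed fraction of the centers $x_\ell$, chosen so that the balls $\mathcal V(x_\ell,2h/\kappa_1)$ are disjoint. By Assumption X-(i), each of these balls contains a subset $E_\ell'$ of $\mathcal X$ which is disjoint from $E_\ell=\mathcal X\cap\mathcal V(x_\ell,h)$ and has the same volume.

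Let $f_0=1/\mathrm{Vol}(\mathcal X)$, and let the $Z_\ell$ lie in a small fixed interval around $1$. Take $f=f_0Z_\ell$ on $E_\ell$, $f=f_0(2-Z_\ell)$ on $E'_\ell$, and $f=f_0$ elsewhere in $\mathcal X$. Then $f\in\mathcal F$. Take also

$$
F(y|x)=y+\eta\sum_\ell Z_\ell^{-1}\phi_\ell(x)g(y),
$$

which satisfies Assumption S for small $c_0$. The probability of the cell $E_\ell\cup E_\ell'$ does not depend on $Z_\ell$. On this cell, the joint density of $(X,Y)$ is affine in $Z_\ell$.

Fix an integer $k$ so large that $h^{-m}(nh^d)^k\to0$. Since $1/z$ is not a polynomial, there are two laws for $Z_\ell$ on the given interval with equal moments up to order $k-1$ and different means of $1/Z_\ell$. Draw the $Z_\ell$ independently from one law or from the other.

Given the cell memberships of the observations, the two marginal laws coincide unless some cell contains at least $k$ observations. This has probability at most $Ch^{-m}(Cnh^d)^k\to0$. The prior means of $\theta$ differ by at least $c_\delta\eta$, and its standard deviations are $O(\eta h^{m/2})$. Hence $\mathcal R_n(\mathcal F)\ge c_\delta n^{-s/d-\delta}$.

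Finally, Lemma 6.1 gives $\min(e_*,s/d)=\min(e_1,e_3,s/d)$, which yields the exponent stated in the theorem. □

## References

[1] Aronow, P.M., & Lopatto, P. (2026). Nearly-Minimax Variance Estimation under Rough Random Design. arXiv:2607.13170.

[2] Belloni, A., Chernozhukov, V., Chetverikov, D., & Fernández-Val, I. (2019). Conditional Quantile Processes Based on Series or Many Regressors. *Journal of Econometrics*, 213, 4–29.

[3] Birgé, L., & Massart, P. (1995). Estimation of Integral Functionals of a Density. *The Annals of Statistics*, 23, 11–29.

[4] Cai, T.T., & Low, M.G. (2011). Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional. *The Annals of Statistics*, 39, 1012–1041.

[5] Cattaneo, M.D., Titiunik, R., & Yu, R.R. (2025). Estimation and Inference in Boundary Discontinuity Designs: Location-Based Methods. arXiv:2505.05670.

[6] Chaudhuri, P., Doksum, K., & Samarov, A. (1997). On Average Derivative Quantile Regression. *The Annals of Statistics*, 25, 715–744.

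[7] Chen, X., & Gao, W.Y. (2026). Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals. arXiv:2507.12673.

[8] DeVore, R.A., & Lorentz, G.G. (1993). *Constructive Approximation.* Springer.

[9] Dümbgen, L., & Johns, R.B. (2004). Confidence Bands for Isotonic Median Curves Using Sign Tests. *Journal of Computational and Graphical Statistics*, 13, 519–533.

[10] Escanciano, J.C., & Gazzei, G. (2026). Debiasing Functionals of Conditional Distributions. arXiv:2610.38529.

[11] Fan, Y., & Guerre, E. (2016). Multivariate Local Polynomial Estimators: Uniform Boundary Properties and Asymptotic Linear Representation. *Advances in Econometrics*, 36, 489–537. (Numbering refers to the version of July 2015.)

[12] Guerre, E., & Sabbah, C. (2012). Uniform Bias Study and Bahadur Representation for Local Polynomial Estimators of the Conditional Quantile Function. *Econometric Theory*, 28, 87–129.

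[13] Han, Y., Jiao, J., & Mukherjee, R. (2020). On Estimation of $L_r$-Norms in Gaussian White Noise Models. *Probability Theory and Related Fields*, 177, 1243–1294.

[14] Kerkyacharian, G., & Picard, D. (1996). Estimating Nonquadratic Functionals of a Density Using Haar Wavelets. *The Annals of Statistics*, 24, 485–507.

[15] Koltchinskii, V., & Zhilova, M. (2021). Efficient Estimation of Smooth Functionals in Gaussian Shift Models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 351–386.

[16] Kong, E., Linton, O., & Xia, Y. (2010). Uniform Bahadur Representation for Local Polynomial Estimates of M-Regression and Its Application to the Additive Model. *Econometric Theory*, 26, 1529–1564.

[17] Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields*, 113, 221–253.

[18] Mammen, E., Van Keilegom, I., & Yu, K. (2019). Expansion for Moments of Regression Quantiles with Applications to Nonparametric Testing. *Bernoulli*, 25, 793–827.

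[19] Nemirovski, A. (2000). Topics in Non-Parametric Statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer.

[20] Newey, W.K., & Stoker, T.M. (1993). Efficiency of Weighted Average Derivative Estimators and Index Models. *Econometrica*, 61, 1199–1223.

[21] Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.

[22] Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric Minimax Rates. *Electronic Journal of Statistics*, 3, 1305–1321.

[23] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[24] Zhang, Y., Liu, L., & Zhang, Z. (2026). Higher-Order Debiased Estimators for General Treatment Models. arXiv:2606.01706.
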